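\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SF}{\Sigma_F}
\newcommand{\ST}{\Sigma_T}
\newcommand{\Smin}{\Sigma_{\min}}
\newcommand{\Smax}{\Sigma_{\max}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vfr}{V_{\mathrm{fr}}}
\newcommand{\brid}{\beta_{\mathrm{rid}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\cond}{cond}
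\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{How Much Overparameterization Can Be Meta-learned?\\
Exact Limits for Learned Eigen-weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good overparameterized representation lets a few-shot learner fit noisy labels at little cost. Sun et al.\ showed how to design one for linear regression when the feature covariance is available for whitening. This paper concerns representations that must be learned from $N$ earlier samples, and asks: (1) What is the optimal eigen-weighting for a new task with $n$ samples? and (2) How many useful dimensions do $N$ samples provide? For (1), with Gaussian features, we find the minimax representation and its risk exactly, at finite sample sizes. It orthonormalizes the features and tapers their weights linearly, and no interpolating learner improves on it. In high dimension its noise cost tends to $\varphi\tan\varphi$, where $\tan\varphi/\varphi=1+n/N$. For (2), we find the limiting optimal cost for every bounded feature spectrum. It identifies a learnable width, which per sample equals $1/3$ plus an explicit cubic functional of the sample spectrum. We then prove a separate lower bound for representations that are frozen before the new task arrives: freezing is free when $n/N$ is small and costs a factor $16/\pi^2$ when it is large. Finally, we show that these costs persist at bounded effective rank, so the end-to-end guarantee of Sun et al.\ cannot be extended to an estimated feature covariance.
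\end{abstract}

\tableofcontents

\section{Introduction}

When a task comes with few labels, much of the learning has to be done in advance. A meta-learner does this in two phases. It first builds a representation of the features from earlier tasks, and then fits the new task in that representation. The representation is often much wider than the few-shot dataset, so the second phase interpolates its labels, noise included.

Sun, Narang, Gulluk, Oymak and Fazel \cite{sun} explained why such width can help in linear regression. Their optimal representation whitens the features and then weights the eigen-directions of a canonical task covariance. The strong directions carry the signal, and the many weak ones absorb the noise. With $n$ samples and $d$ whitened directions, fitting noise of variance $\sigma^2$ adds only $\sigma^2n/(d-n-1)$ to the risk. They also give an end-to-end guarantee in terms of effective ranks, which can be informative when the number $N$ of earlier samples is far below $d$.

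However, that guarantee \cite[Theorem 3]{sun} is stated with the true feature covariance $\SF$, whose estimation is treated as the easier part of the problem \cite[Section 4]{sun}. Absorbing noise requires the weak directions to have equal variance \emph{in relative terms}, and an estimate that is accurate in operator norm does not provide this. We determine exactly how well it can be done. Table~\ref{tab:main} summarizes the worst-case answer.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
The representation may use & fixed $\alpha$ & $\alpha\to0$ & $\alpha\to\infty$\\
\hline\hline
the true $\SF$, as in \cite{sun} & $0$ & $0$ & $0$\\
\hline
earlier data and few-shot inputs & $\varphi\tan\varphi$ & $3\alpha$ & $\pi^2\alpha/4$\\
\hline
earlier data only (frozen) & in $[\max\{\varphi\tan\varphi,\,4\alpha-1\},\ 4\alpha]$ & $3\alpha$ & $4\alpha$\\
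\hline
\end{tabular}
\caption{Minimax noise cost, in units of $\sigma^2$, when $n/N\to\alpha$ and $d/n\to\infty$. Here $\varphi\in(0,\pi/2)$ solves $\tan\varphi=(1+\alpha)\varphi$.}
\label{tab:main}
\end{table}

\subsection{Our contributions}

We work in the model of \cite{sun} with Gaussian features, which is the case treated in their proof of the optimal representation. The learner selects $\Lambda\in\R^{d\times R}$ and fits the new task by minimum-norm interpolation on the features $\Lambda^\top x$. We study two questions.
\begin{quote}
\textbf{Q1:} Which width $R$ and weighting $\Lambda$ are optimal when $\SF$ has to be learned?

\textbf{Q2:} How many perfectly whitened directions are $N$ samples worth?
\end{quote}

\noindent\textbf{Exactly minimax representation.} Section~\ref{sec:minimax} answers Q1 at finite sample sizes, for a representation that also sees the few-shot inputs. With $m=N+n$, it orthonormalizes $\min\{d,m-2\}$ features by Gram--Schmidt and gives the $i$th a weight proportional to $\sqrt{(m-i)(m-i-1)}$. The matching lower bound covers all interpolating learners, linear or not, and every task distribution.

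\smallskip
\noindent\textbf{Learnable width of every spectrum.} Section~\ref{sec:spectrum} replaces the worst case by a given bounded spectrum with unknown eigenvectors. We obtain the exact limiting cost and approach it without knowing the spectrum. For $n\ll N$, the answer to Q2 is
\[
N\Big(\frac13+\frac{4\pi^2}{3}\int\rho^3\Big),
\]
where $\rho$ is the limiting density of the log-eigenvalues of the Gram matrix.

\smallskip
\noindent\textbf{The price of freezing.} In \cite{sun} the representation is fixed before the new task arrives. Section~\ref{sec:frozen} shows that, in the worst case, such a representation can equalize at most $N+1$ eigenvalues. This gives the last row of Table~\ref{tab:main} and a strict gap from the row above it.

\smallskip
\noindent\textbf{End-to-end limit.} When both covariances are unknown and have small effective rank, the minimax excess risk of interpolating meta-learners tends to $\sigma^2\varphi\tan\varphi$.

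\subsection{Related work}

\noindent\textbf{Optimal interpolation.} Interpolation is benign when the covariance has many weak directions of comparable size \cite{bartlett}. For known $\SF$, whitening minimizes the variance \cite{amari,wu}, and Oravkin and Rebeschini \cite{oravkin} found the best interpolator that is linear in the labels. The lower bounds for all interpolators in \cite{muthukumar,zhu} hold even for known $\SF$ and do not involve $N$. The closest result for estimated $\SF$ that we know is that of Amari et al.\ \cite{amari}, who show that plug-in whitening approaches the ideal risk at rate $\sqrt{d/N}$. Our results are exact and allow $N\ll d$.

\smallskip
\noindent\textbf{Theory for representation learning.} Rates for learning a shared task subspace were given in \cite{tripuraneni} and sharpened in \cite{niu,cai}. The work \cite{jin} estimates a general task covariance for use in ridge regression, and \cite{njaradi} optimizes the size of a pretrained projection. We optimize over all representations, and our lower bounds hold even when the task distribution is known.

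\smallskip
\noindent\textbf{Covariance estimation.} Rescaling a Cholesky factor to obtain a minimax rule is Stein's idea \cite{stein}. Takemura and Sheena \cite{takemura} connected it to widely separated population eigenvalues, which our hard prior also uses. Section~\ref{sec:spectrum} relies on the eigenvector overlap formula of Ledoit and P\'ech\'e \cite{lp}, and on its smoothed empirical version, reviewed in \cite{bun}. Optimal shrinkage for a testing problem is studied in \cite{robinson}. An unknown covariance is also a bottleneck for membership inference \cite{haghifam}.

\section{Problem Setup}

\subsection{Data generation}

\begin{definition}[Task and feature distributions]
Features are drawn from $\mathcal N(0,\SF)$ on $\R^d$, with $\SF\succ0$ unknown. Task vectors are drawn from a zero-mean distribution with covariance $\ST$. A task $\beta$ produces labels $y=x^\top\beta+\eps$, where the noise has mean zero and variance $\sigma^2>0$. All draws are independent.
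\end{definition}

Except in Theorem~\ref{thm:e2e}, the task and noise distributions are arbitrary, fixed as $\SF$ varies, and known to the learner.

\smallskip
\noindent\textbf{Data for representation learning (Phase 1).} There are $T$ tasks with $n_1$ samples each. Their $N=Tn_1$ inputs form $X_1\in\R^{N\times d}$.

\smallskip
\noindent\textbf{Data for few-shot learning (Phase 2).} A new task $\beta_\star$ gives $X\in\R^{n\times d}$ and $y=X\beta_\star+\eps$. Our $n$ is called $n_2$ in \cite{sun}. We set $m=N+n$ and stack $X$ above $X_1$ to form $\bar X\in\R^{m\times d}$. Throughout, $N\ge4$ and $d\ge n+2$.

\subsection{Training in Phase 2}

\begin{definition}[Representations and learners]
A representation is a matrix $\Lambda\in\R^{d\times R}$ such that $X\Lambda$ has rank $n$ almost surely. Its interpolator is $\hat\beta_\Lambda=B_\Lambda y$, where $B_\Lambda=\Lambda(X\Lambda)^\dagger$. It is \emph{frozen} if it is computed from the Phase 1 data, and \emph{pooled} if it may also use $X$. An \emph{interpolating learner} is any function $\hat\beta$ of all the data with $X\hat\beta=y$. All three may be randomized.
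\end{definition}

Write $\|h\|_{\SF}^2=h^\top\SF h$. The excess risk and the noise cost are
\[
\Ex(\hat\beta,\SF)=\E\|\hat\beta-\beta_\star\|_{\SF}^2,
\qquad
\cost(\Lambda,\SF)=\E\tr(B_\Lambda^\top\SF B_\Lambda).
\]
Our benchmark is the best linear estimator $\brid=\ST X^\top(X\ST X^\top+\sigma^2I)^{-1}y$, which does not need $\SF$ and does not interpolate. The next observation links risk and cost. Its second part is the construction of \cite{oravkin}, with $\Lambda$ in place of $\SF^{-1/2}$.

\begin{observation}\label{obs}
Every pooled $\Lambda$ has $\Ex(\hat\beta_\Lambda,\SF)\ge\sigma^2\cost(\Lambda,\SF)$, with equality if $\ST=0$. If $\Lambda$ is a function of $\bar X$, then $\hat\beta=\brid+B_\Lambda(y-X\brid)$ interpolates, and
\[
\Ex(\hat\beta,\SF)\le\Ex(\brid,\SF)+\sigma^2\cost(\Lambda,\SF).
\]
\end{observation}

Any interpolator $By$ with $B$ a function of $\bar X$ comes from a pooled representation, namely $\Lambda=B$. This includes the one in Observation~\ref{obs}.

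\section{Minimax Optimal Representation}\label{sec:minimax}

In this section nothing is assumed about $\SF$. Algorithm~\ref{alg} makes the features orthonormal on the sample, one at a time. Later features are more overfitted: the $i$th has expected population variance $1/a_i$, which grows with $i$. The weights undo this inflation.

\begin{algorithm}[h]
\caption{Constructing the minimax representation}\label{alg}
\begin{algorithmic}[1]
\Require Pooled inputs $\bar X\in\R^{m\times d}$.
\State \emph{Projection:} Set $R=\min\{d,m-2\}$, and let $\bar X_R$ be the first $R$ columns of $\bar X$.
\State \emph{Whitening:} Compute the Cholesky factorization $\bar X_R^\top\bar X_R=\hat C^\top\hat C$, with $\hat C$ upper triangular.
\State \emph{Weighting:} Set $a_i=(m-i)(m-i-1)/(m-1)$ for $i\le R$, and $a_i=0$ for $R<i\le m$.
\State \Return $\Lambda=\hat C^{-1}\diag(\sqrt{a_1},\dots,\sqrt{a_R})$, padded with $d-R$ zero rows.
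\end{algorithmic}
\end{algorithm}

Let $Q$ be the first $n$ rows of a Haar orthogonal $m\times m$ matrix. For $b\in[0,\infty)^m$ define
\begin{equation}\label{eq:psi}
\Psi(b)=\E\tr\big(Q\diag(b)Q^\top\big)^{-1},\qquad\text{and set}\qquad V=\Psi(a).
\end{equation}

\begin{theorem}[Exact minimax risk]\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item The output of Algorithm~\ref{alg} has cost $V<\infty$ for every $\SF\succ0$.
\item For every $\eta>0$ there is a prior on $\SF$ under which every pooled representation has average cost at least $V-\eta$, and every interpolating learner has average excess risk at least $\sigma^2(V-\eta)$. The prior is supported on a compact set of positive definite matrices with $\tr\SF\le\min\{\eta,(1+\eta)\|\SF\|\}$.
\item For every task distribution,
\[
\inf_{\hat\beta\ \mathrm{interpolating}}\ \sup_{\SF\succ0}\ \big[\Ex(\hat\beta,\SF)-\Ex(\brid,\SF)\big]=\sigma^2V.
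\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The hard prior has uniformly random eigenvectors and widely separated random eigenvalues. Under it, the singular value decomposition of $\bar X$ turns into Gram--Schmidt, and the singular values reveal nothing about how overfitted each direction is.

\begin{corollary}[Closed form]\label{cor}
If $d\ge m-2$, then $V$ does not depend on $d$, and
\[
\frac{3n}{N+n-2}\le V\le\frac{3n}{N-3}.
\]
If moreover $n,N\to\infty$ with $n/N\to\alpha\in(0,\infty)$, then
\[
V\to\varphi\tan\varphi,\qquad\text{where }\varphi\in(0,\pi/2)\text{ solves }\ \tan\varphi=(1+\alpha)\varphi.
\]
\end{corollary}

\noindent\textbf{The limit of overparameterization.} For known $\SF$, the cost $n/(d-n-1)$ vanishes as $d$ grows. For learned $\SF$, dimensions beyond $N+n-2$ bring no worst-case benefit at all. When $n\ll N$, the best learned representation is worth $N/3$ whitened directions. A bound on the effective rank $\tr\SF/\|\SF\|$ does not help, since the hard instances have effective rank at most $1+\eta$.

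\begin{remark}[Approximate interpolation]\label{rem:approx}
The same weights are optimal along the trade-off between training and test error. For $\ST=0$ and $t>0$, the minimax value of $\Ex(\hat\beta,\SF)+t^{-1}\E\|y-X\hat\beta\|^2$ over \emph{all} learners is $\sigma^2\Psi(a+t\mathbf 1)$. It is attained by ridge regression with penalty $t$ on the output of Algorithm~\ref{alg}.
\end{remark}

\section{Representation Learning with a Given Spectrum}\label{sec:spectrum}

The hard instances above are very ill-conditioned, whereas \cite{sun} assumes a bounded spectrum and proportional dimensions. We now solve the problem in that regime, one spectrum at a time. Write $\SF=U\Delta U^\top$, with $\Delta$ diagonal and $U$ an unknown orthogonal matrix.

\begin{assumption}[Bounded spectrum]\label{ass:bd}
The diagonal entries of $\Delta$ lie in a fixed interval $[\Smin,\Smax]\subset(0,\infty)$, and their empirical distribution converges to a law $H$.
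\end{assumption}

\begin{assumption}[Proportional regime]\label{ass:prop}
As $m\to\infty$, $d/m\to c>1$ and $n/m\to\gamma\in(0,1)$.
\end{assumption}

Let $\ell_1\ge\dots\ge\ell_m$ be the nonzero eigenvalues of $\bar X^\top\bar X/m$, with eigenvectors $u_i$. Their empirical distribution converges to a law $\nu$ with compact support in $(0,\infty)$. Its Stieltjes transform $v(z)=\int(x-z)^{-1}d\nu(x)$ satisfies
\begin{equation}\label{eq:mp}
1+zv(z)=c\int\frac{t\,v(z)}{1+t\,v(z)}\,dH(t),\qquad\im z>0,
\end{equation}
and extends continuously to the real line, where $\nu$ has density $\nu'=\pi^{-1}\im v$ \cite{sb,sc}. Let $\mu_H$ be the law of $|xv(x)|^2$ for $x\sim\nu$. For a law $\mu$ on $[0,\infty)$ with $\mu(\{0\})<1-\gamma$, define
\begin{equation}\label{eq:P}
P_\gamma(\mu)=(1-\gamma)\tau,\qquad\text{where $\tau>0$ solves}\quad\int\frac{d\mu(w)}{1+\tau w}=1-\gamma.
\end{equation}

\begin{definition}[Spectral representation]\label{def:shrink}
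Fix $\eta>0$ and let $\hat v(z)=m^{-1}\sum_j(\ell_j-z)^{-1}$. Let $\hat d_i$ be $1/(\ell_i|\hat v(\ell_i+\mathrm i\eta)|^2)$, clipped to $[\Smin,\Smax]$. The representation $\Lambda_\eta$ has columns $u_i/\hat d_i^{1/2}$ for $i\le m$.
\end{definition}

\begin{theorem}[Optimal cost for every spectrum]\label{thm:spectrum}
Suppose Assumptions~\ref{ass:bd} and~\ref{ass:prop} hold. Let $V(\Delta)=\inf_\Lambda\sup_U\cost(\Lambda,U\Delta U^\top)$, where $\Lambda$ is pooled and may depend on $\Delta$.
\begin{enumerate}
\item $V(\Delta)\to P_\gamma(\mu_H)$. Every interpolating learner has $\sup_U\Ex(\hat\beta,U\Delta U^\top)\ge\sigma^2V(\Delta)$.
\item Knowing $\Delta$ is unnecessary: $\lim_{\eta\to0}\limsup_{m\to\infty}\sup_U\cost(\Lambda_\eta,U\Delta U^\top)=P_\gamma(\mu_H)$.
\item $P_\gamma(\mu_H)\ge\gamma/\omega$, and $P_\gamma(\mu_H)\sim\gamma/\omega$ as $\gamma\to0$, where
\begin{equation}\label{eq:width}
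\omega=\frac13+\frac{4\pi^2}{3}\int x^2\,\nu'(x)^3\,dx.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:spectrum}. The formula of \cite{lp} gives local \emph{averages} of $u_i^\top\SF u_i$. A lower bound must also rule out a learner that predicts the deviations from these averages. We do this by integrating by parts on the orthogonal group.

\smallskip
\noindent\textbf{Learnable width.} For $n\ll N$ the optimal cost is about $n/(\omega m)$, so $\omega m$ takes the place of $d$. The integral in \eqref{eq:width} equals $\int\rho^3$, where $\rho$ is the density of $\log x$ under $\nu$. For $\SF=I$ one gets $\omega=c$, so all $d$ dimensions are usable. A spectrum spread over many scales leaves only the term $1/3$.

\begin{example}[Geometric spectrum]\label{ex}
Let $\Delta_{ii}=e^{-L(i-1)/d}$, so that $\|\SF\|=1$ and the condition number is at most $e^L$. Then
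\[
\frac13\le\omega\le\frac13+\frac{4\pi^2c^2}{3L^2},
\qquad
\lim_{L\to\infty}P_\gamma(\mu_H)=\varphi\tan\varphi\quad\text{for }\alpha=\frac{\gamma}{1-\gamma}.
\]
\end{example}

Thus the value in Corollary~\ref{cor} is approached with a condition number that does not grow with the dimension. Taking $\ST$ proportional to $I$ also meets the joint diagonalizability assumption of \cite{sun}.

\section{Frozen Representations and Overall Meta-Learning Bound}\label{sec:frozen}

The lower bounds above apply to frozen representations, but the matching constructions use the few-shot inputs. We now measure what is lost without them. Let
\[
\Vfr=\sup_{0<\Smin<\Smax}\ \inf_{\Lambda\ \mathrm{frozen}}\ \sup_{\Smin I\preceq\SF\preceq\Smax I}\cost(\Lambda,\SF),
\]
so that the learner is told bounds on the spectrum. By Theorem~\ref{thm:minimax}, the same expression for pooled representations equals $V$.

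\begin{theorem}[Price of freezing]\label{thm:frozen}
Let $d\ge m-2$. Then
\[
\max\Big\{V,\ \frac{4(n-1)}{N-1}-1\Big\}\le\Vfr\le\frac{4n}{N-3}.
\]
If $n/N\to0$, then $\Vfr=(3+o(1))\,n/N$.
\end{theorem}

The upper bound comes from plug-in whitening at width $R=n+\lfloor N/2\rfloor$. The constant $3$ is approached by Gram--Schmidt on $X_1$ with weights $(1-i/N)^{3/2}$. For large $n=N$, a frozen representation costs at least $3-o(1)$, while Algorithm~\ref{alg} costs about $2.72$. If $n/N\to\alpha$ and then $\alpha\to\infty$, the ratio $\Vfr/V$ tends to $16/\pi^2$.

Finally, we let the task distribution be unknown as well.

\begin{theorem}[End-to-end limit]\label{thm:e2e}
Let $n,N\to\infty$ with $n/N\to\alpha\in(0,\infty)$, $d\ge m-2$ and $\sigma$ fixed. Let $r_F\ge1$ and $r_T\ge0$ satisfy $(r_T+1)\sqrt{r_F/n}\to0$. Over all problems with $\|\SF\|\le1$, $\tr\SF\le r_F$ and $\tr\ST\le r_T$, the minimax excess risk of interpolating learners tends to $\sigma^2\varphi\tan\varphi$.
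\end{theorem}

\noindent\textbf{Comparison with the effective-rank guarantee.} Theorem 3 of \cite{sun} bounds the loss relative to the optimal representation by a multiple of $(\tr(\SF\ST)+\sigma^2)\sqrt{r_F/N}+\sqrt{r_T/T}$. This vanishes in the regime above when $r_F$, $r_T$ and $n_1$ are bounded. Take $\ST=0$ and let $d/n$ be a large constant. Their full-width representation is then $\SF^{-1/2}$, with small excess risk $\sigma^2n/(d-n-1)$. Every interpolating learner that must estimate $\SF$ has worst-case excess risk at least $\sigma^2\varphi\tan\varphi-o(1)$. This does not contradict their theorem, which uses the true $\SF$. It shows that no estimator can be substituted for $\SF$ there.

\section{Conclusion}

We determined how well an overparameterized representation can be learned when the feature covariance is unknown. For pooled representations the answer is exact, both in the finite-sample worst case and in the proportional limit for each bounded spectrum. For frozen representations we found the sharp constants for small and large $n/N$, but not the exact value in between. The exact formulas use Gaussian features. They quantify the cost of fitting noise, which an explicitly regularized learner can avoid.

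\appendix

\section{Analysis of the minimax representation}\label{app:minimax}

We use four standard facts \cite{muirhead,vonrosen,chen}. In the first three, $Z$ is a $p\times k$ standard Gaussian matrix with $k\le p$, and $W=Z^\top Z$.
\begin{itemize}
\item[(F1)] $\E W^{-1}=I/(p-k-1)$ if $p\ge k+2$, and $\E\tr W^{-1}=\infty$ otherwise. If $p\ge k+4$, then $\E\tr W^{-2}=\frac{k(p-1)}{(p-k)(p-k-1)(p-k-3)}$.
\item[(F2)] In the QR decomposition $Z=OC$, the frame $O$ is uniform and independent of $C$. The entries of $C$ are independent, with $C_{ii}^2\sim\chi^2_{p-i+1}$ and $C_{ij}\sim\mathcal N(0,1)$ for $i<j$.
\item[(F3)] If $p\to\infty$ and $k\le(1-\eta)p$, then $\|W\|/p$ and $p\|W^{-1}\|$ are eventually bounded in every $L^q$, $q<\infty$.
\item[(F4)] If $K\succ0$ and $G$ has full row rank, then $KG^\top(GKG^\top)^{-1}y$ minimizes $h^\top K^{-1}h$ subject to $Gh=y$, and the minimum is $y^\top(GKG^\top)^{-1}y$. Comparing with $G^\dagger y$ gives $\|KG^\top(GKG^\top)^{-1}\|^2\le\cond(K)\|G^\dagger\|^2$, where $\cond$ is the condition number.
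\end{itemize}
We write $Z_k$ for the first $k$ columns of $Z$.

Let $G$ be an $n\times m$ standard Gaussian matrix. In its polar decomposition $G=(GG^\top)^{1/2}Q$, the factors are independent and $Q$ is distributed as in \eqref{eq:psi}. So (F1) gives
\begin{equation}\label{eq:polar}
\Psi(b)=(N-1)\,\E\tr\big(G\diag(b)G^\top\big)^{-1}.
\end{equation}
The function $\Psi$ is nonincreasing in each coordinate. Since $R\ge n+2$ entries of $a$ are positive, $V$ is finite.

\subsection{Proof of Observation~\ref{obs} and the cost of Algorithm~\ref{alg}}\label{app:upper}

\begin{proof}[Proof of Observation~\ref{obs}]
We have $\hat\beta_\Lambda-\beta_\star=(B_\Lambda X-I)\beta_\star+B_\Lambda\eps$, and $\eps$ is independent of $(B_\Lambda,X,\beta_\star)$. This gives the first claim. Given $\bar X$, the residual $y-X\brid=\sigma^2(X\ST X^\top+\sigma^2I)^{-1}y$ is uncorrelated with $\brid-\beta_\star$ and has covariance at most $\sigma^2I$. This gives the second.
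\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, part 1]
Let $C_F^\top C_F$ be the Cholesky factorization of the leading $R\times R$ block of $\SF$. Then $\bar X_R=ZC_F$ with $Z=OC$ standard Gaussian, and $\hat C=CC_F$. Let $Q_R$ be the first $n$ rows of $O$, and let $A=\diag(a_1,\dots,a_R)$. Then $X\Lambda=Q_RA^{1/2}$, so
\[
\tr(B_\Lambda^\top\SF B_\Lambda)=\big\|C^{-1}AQ_R^\top(Q_RAQ_R^\top)^{-1}\big\|_F^2.
\]
The law of $C$ is invariant under conjugation by diagonal sign matrices, so $\E[C^{-\top}C^{-1}]$ is diagonal. Since $C$ is triangular, $\sum_{j\le i}\|C^{-1}e_j\|^2=\tr(Z_i^\top Z_i)^{-1}$. By (F1),
\begin{equation}\label{eq:ai}
\E\|C^{-1}e_i\|^2=\frac{i}{m-i-1}-\frac{i-1}{m-i}=\frac1{a_i}.
\end{equation}
Thus $\E[C^{-\top}C^{-1}]=A^{-1}$. As $C$ is independent of $Q_R$, the cost is $\E\tr(Q_RAQ_R^\top)^{-1}=V$.
\end{proof}

\subsection{Bayes risk under random eigenvectors}

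Let $r=\min\{d,m\}$, and write the singular value decomposition as $\bar X=\sum_{i\le r}\sqrt{s_i}\,o_iu_i^\top$, with $s=(s_1,\dots,s_r)$ decreasing.

\begin{lemma}\label{lem:bayes}
Let $\SF=U\Delta U^\top$, where $U$ is Haar and $\Delta$ is an independent diagonal matrix with entries in a compact subset of $(0,\infty)$. Put $\bar\Sigma=\E[\SF\mid\bar X]$ and $\bar d_i=\E[u_i^\top\SF u_i\mid s]$. Let $\bar a_i=s_i/\bar d_i$ for $i\le r$, and $\bar a_i=0$ for $r<i\le m$.

Then $\bar\Sigma u_i=\bar d_iu_i$. Every interpolating learner has average excess risk at least $\sigma^2\E\Psi(\bar a)$. Every pooled representation has average cost at least $\E\Psi(\bar a)$, with equality for $\Lambda=\bar\Sigma^{-1/2}$.
\end{lemma}

\begin{proof}
The posterior depends only on $\bar X^\top\bar X$, and it is equivariant under orthogonal conjugation. So $\bar\Sigma$ commutes with the reflection in each $u_i$. Hence $u_i$ is an eigenvector of $\bar\Sigma$, and its eigenvalue depends only on $s$. That eigenvalue is therefore $\bar d_i$.

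Given $\bar X$, the tasks, the noise and the learner's randomness are independent of $\SF$. The error $h=\hat\beta-\beta_\star$ satisfies $Xh=\eps$. By (F4),
\[
\E\,h^\top\SF h=\E\,h^\top\bar\Sigma h\ge\E\,\eps^\top(X\bar\Sigma^{-1}X^\top)^{-1}\eps=\sigma^2\,\E\tr(X\bar\Sigma^{-1}X^\top)^{-1}.
\]
The same holds for $h=B_\Lambda\eps$, with equality when $\Lambda=\bar\Sigma^{-1/2}$. The matrix $X\bar\Sigma^{-1}X^\top$ is the leading $n\times n$ block of $\sum_i\bar a_io_io_i^\top$. The law of $\bar X$ is invariant under left rotations, so up to signs $(o_i)$ is a uniform frame independent of $s$. The last expectation is therefore $\E\Psi(\bar a)$.
\end{proof}

\subsection{The least favorable priors}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, parts 2 and 3]
Let $\Delta=\diag(\lambda_i)$. Draw $(\log\lambda_i)_{i\le r}$ uniformly from the box
\[
\mathcal B_L=\prod_{i\le r}[-(2i+1)L,\,-2iL],
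\]
and set $\lambda_i=e^{-2iL}$ for $i>r$. Then $\lambda_{i+1}\le e^{-L}\lambda_i$, so the trace conditions hold for large $L$. We let $L\to\infty$ with all dimensions fixed.

Write $\bar X=Z\Delta^{1/2}U^\top$, where $Z$ is standard Gaussian with columns $z_j$, and let $Z_r=OC$. Define $g_i=\Delta^{1/2}U^\top u_i/\sqrt{s_i}$. Then
\begin{equation}\label{eq:g}
Zg_i=o_i,\qquad g_i=\Delta Z^\top o_i/s_i,\qquad 1/\bar a_i=\E\big[\|g_i\|^2\mid s\big].
\end{equation}

\emph{Step 1: the singular vectors become the Gram--Schmidt vectors.} Fix $Z$ with $Z_r$ of full rank. All limits in this step and the next are uniform over $\mathcal B_L$. Since $Z\Delta Z^\top\succeq\lambda_iZ_iZ_i^\top$, we have $s_i\ge\lambda_i\sigma_{\min}^2(Z_r)$. By the second identity in \eqref{eq:g}, the coordinates of $g_i$ with index above $i$ tend to zero. By the first, the distance from $o_i$ to the span of $z_1,\dots,z_i$ tends to zero.

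The $o_i$ are orthonormal, so induction on $i$ gives $o_i\to Oe_i$ after a choice of signs. Hence $g_i\to C^{-1}e_i$, padded with zeros. The $i$th coordinate of $g_i$ equals $(\lambda_i/s_i)z_i^\top o_i$. It tends to $1/C_{ii}$, while $z_i^\top o_i\to C_{ii}$. Therefore $s_i/\lambda_i\to C_{ii}^2$.

\emph{Step 2: $s$ becomes independent of $Z$.} By Step 1 the $s_i$ are distinct for large $L$. So the map $\phi:(\log\lambda_i)_{i\le r}\mapsto\log s$ is smooth, with
\[
\frac{\partial\log s_i}{\partial\log\lambda_j}=\frac{\lambda_j(z_j^\top o_i)^2}{s_i}.
\]
These entries are nonnegative, each row sums to at most $1$, and the diagonal entries tend to $1$. So the Jacobian tends to $I$, and $\phi$ is eventually injective on the convex set $\mathcal B_L$.

Given $Z$, the density of $\log s$ is therefore at most $(1+o(1))L^{-r}$. Also $\phi$ moves points by a distance that is bounded in $L$, so $\log s\in\mathcal B_L$ with probability tending to $1$. It follows that the total variation distance between the law of $\log s$ given $Z$ and the uniform law on $\mathcal B_L$ tends to zero.

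Now average over $Z$ by dominated convergence. The total variation distance between the law of $(Z,s)$ and the product of its marginals tends to zero. In particular, $\E[f(Z)\mid s]\to\E f(Z)$ in $L^1$ for every bounded $f$.

\emph{Step 3: conclusion.} Take $f(Z)=\min\{\|C^{-1}e_i\|^2,M\}$. By Step 1 and bounded convergence, $\min\{\|g_i\|^2,M\}-f(Z)\to0$ in $L^1$. By Step 2 and \eqref{eq:g}, $1/\bar a_i\ge\E f(Z)-o_P(1)$.

As $M\to\infty$, $\E f(Z)$ increases to $1/a_i$. For $i\le m-2$ this is \eqref{eq:ai}. For $i\ge m-1$ the limit is infinite, because $\|C^{-1}e_i\|^2\ge C_{ii}^{-2}$ and $C_{ii}^2$ has at most two degrees of freedom. Hence, for each $\delta>0$, we have $\bar a\le a+\delta\mathbf 1$ with probability tending to $1$. Thus
\[
\liminf_{L\to\infty}\E\Psi(\bar a)\ge\Psi(a+\delta\mathbf 1),
\]
and the right side increases to $V$ as $\delta\to0$. Lemma~\ref{lem:bayes} now gives part 2.

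For part 3, the upper bound follows from part 1 and Observation~\ref{obs}. The lower bound follows from part 2, since $\Ex(\brid,\SF)\le\tr(\SF\ST)\le\eta\|\ST\|$ on the support of the prior.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:approx}]
The minimum of $h^\top\bar\Sigma h+t^{-1}\|\eps-Xh\|^2$ is $\eps^\top(X\bar\Sigma^{-1}X^\top+tI)^{-1}\eps$. Since $QQ^\top=I$, the proof of Lemma~\ref{lem:bayes} gives the lower bound $\sigma^2\E\Psi(\bar a+t\mathbf 1)$, and Step 3 applies unchanged. For the upper bound, put $M=Q_RAQ_R^\top$. The computation in Appendix~\ref{app:upper} gives excess risk $\sigma^2\E\tr M(M+tI)^{-2}$, and the training error is $\sigma^2t^2\E\tr(M+tI)^{-2}$. The weighted sum is $\sigma^2\E\tr(M+tI)^{-1}$.
\end{proof}

\subsection{Evaluating the minimax value}

The integrand in \eqref{eq:P} is bounded and continuous in $w$, and the integral is strictly decreasing in $\tau$. So $P_\gamma$ is continuous under weak convergence on its domain.

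\begin{lemma}\label{lem:limit}
Suppose $n/m\to\gamma\in(0,1)$, and the empirical distribution of $(b_i/m)_{i\le m}$ converges to $\mu$ with $\mu(\{0\})<1-\gamma$. Then $\Psi(b)\to P_\gamma(\mu)$.
\end{lemma}

\begin{proof}
Put $M=m^{-1}G\diag(b/m)G^\top$. By \eqref{eq:polar}, $\Psi(b)=\frac{N-1}{m}\cdot\frac1m\E\tr M^{-1}$. For $z>0$, the Marchenko--Pastur theorem \cite{sb} gives $\frac1m\E\tr(M+zI)^{-1}\to\tau_z$, where
\[
z\tau_z+\int\frac{\tau_zw}{1+\tau_zw}\,d\mu(w)=\gamma.
\]
As $z\to0$, $\tau_z\to\tau$. The error from inserting $z$ is at most $z\,\E\|M^{-1}\|^2$. For some $w_0,\eta>0$, eventually at least $(1+\eta)n$ of the $b_i/m$ exceed $w_0$. So $\E\|M^{-1}\|^2$ is bounded by (F3).
\end{proof}

The next lemma treats plug-in whitening at nested widths. Averaging over nested models, as we do after it, is a classical idea \cite{hansen}.

\begin{lemma}\label{lem:nested}
Let $d\ge m-2$ and let $\eps\sim\mathcal N(0,I_n)$ be independent of $\bar X$. For $2\le k\le N-2$, let $h_k$ minimize $\|X_1h\|$ among solutions of $Xh=\eps$ supported on the first $n+k$ coordinates. For every $\SF$ and $k\le l$,
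\[
M_{kl}:=\E\,h_k^\top\SF h_l=\frac{n(N-1)}{(l-1)(N-k-1)}.
\]
\end{lemma}

\begin{proof}
Whitening by the Cholesky factor of $\SF$ preserves the support constraints, so we may take $\SF=I$. Condition on $X$ and $\eps$. The $k$th feasible set is $b_k+\cV_k$, where $b_k\perp\cV_k$ and the spaces $\cV_k$ are nested, with $\dim\cV_k=k$. Let $E_k$ be an orthonormal basis of $\cV_k$, and let $Y_k=X_1E_k$.

The vector $\zeta=X_1b_l\sim\mathcal N(0,\|b_l\|^2I)$ is independent of $Y_l$. With $e=b_k-b_l\in\cV_l$,
\[
h_l=b_l-E_lY_l^\dagger\zeta,\qquad h_k=b_l+e-E_kY_k^\dagger(\zeta+X_1e).
\]
Both $Y_k$ and $X_1e$ are functions of $Y_l$, and $Y_l^\dagger Y_k=E_l^\top E_k$. Averaging over $\zeta$ and then $Y_l$ gives
\[
\E[h_k^\top h_l\mid X,\eps]=\|b_l\|^2\big(1+\E\tr(Y_k^\top Y_k)^{-1}\big)=\|b_l\|^2\,\frac{N-1}{N-k-1}.
\]
Finally, $\E\|b_l\|^2=n/(l-1)$ by (F1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
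We have $\E\,Q\diag(a)Q^\top=\frac1m\sum_ia_i\,I=\frac{m-2}{3}I$, so Jensen's inequality gives the lower bound.

For the upper bound, let $\pi_k=(k-1)(N-k-1)/S$, where $S=(N-1)(N-2)(N-3)/6$ makes the weights sum to $1$. For each $k$,
\[
\sum_l\pi_lM_{kl}=\frac{n(N-1)}{S}\Big(\sum_{l\le k}\frac{l-1}{k-1}+\sum_{l>k}\frac{N-l-1}{N-k-1}\Big)=\frac{n(N-1)}{S}\cdot\frac{N-2}{2}=\frac{3n}{N-3}.
\]
So the linear interpolator $\sum_k\pi_kh_k$ has cost $3n/(N-3)$ for every $\SF$. By Theorem~\ref{thm:minimax}, this is at least $V$.

For the limit, the empirical distribution of $a_i/m$ tends to the law $\mu_0$ of $\xi^2$, with $\xi$ uniform on $[0,1]$. Substituting $\tau=\tan^2\varphi$ in \eqref{eq:P} gives $\varphi/\tan\varphi=1-\gamma=1/(1+\alpha)$. So $P_\gamma(\mu_0)=\varphi\tan\varphi$, and Lemma~\ref{lem:limit} applies.
\end{proof}

\section{Analysis for a given spectrum}\label{app:spectrum}

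Take $U$ Haar and use the notation of Lemma~\ref{lem:bayes}, so that $s_i=m\ell_i$. Fix a compact interval $J\subset(0,\infty)$ whose interior contains $[\Smin(\sqrt c-1)^2,\Smax(\sqrt c+1)^2]$. With probability tending to $1$, it contains every $\ell_i$. Equation \eqref{eq:mp} shows that $v$ has no real zero. So $\delta(x)=1/(x|v(x)|^2)$ is continuous and positive on $J$.

In our notation, the theorem of Ledoit and P\'ech\'e \cite[Theorem 4]{lp} states that for every interval $I\subseteq J$, almost surely,
\begin{equation}\label{eq:lp}
\frac1m\sum_{i:\,\ell_i\in I}u_i^\top\SF u_i\to\int_I\delta\,d\nu.
\end{equation}

\subsection{The posterior mean of the feature covariance}

\begin{lemma}\label{lem:post}
$\frac1m\sum_{i\le m}|\bar d_i-\delta(\ell_i)|\to0$ in probability.
\end{lemma}

\begin{proof}
Condition on $\bar X$ and complete $(u_i)$ to an orthonormal basis. Let $\Gamma$ be the matrix of $\SF$ in this basis, and let $\Omega=\Gamma^{-1}$. The posterior of $\Gamma$ is the Haar conjugate of $\Delta$, reweighted by $\exp(-\frac12\sum_{k\le m}s_k\Omega_{kk})$. Write $\langle\cdot\rangle$ for its expectation, so that $\bar d_i=\langle\Gamma_{ii}\rangle$, and put $p_i=\langle\Omega_{ii}\rangle$.

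Rotate the $(i,j)$ coordinate plane by an angle $t$, and let $F\in\{\Gamma,\Omega\}$. At $t=0$, the derivative of $F_{ij}$ is $F_{jj}-F_{ii}$, and the derivative of the exponent is $-(s_i-s_j)\Omega_{ij}$. Invariance of Haar measure gives
\[
\langle F_{jj}-F_{ii}\rangle=(s_i-s_j)\langle F_{ij}\Omega_{ij}\rangle.
\]
For $F=\Omega$, this shows that $p_i$ is monotone in $i$ and that $|p_i-p_j|=|s_i-s_j|\langle\Omega_{ij}^2\rangle$. For $F=\Gamma$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:ward}
|\bar d_i-\bar d_j|^2\le|p_i-p_j|\cdot|s_i-s_j|\langle\Gamma_{ij}^2\rangle.
\end{equation}

Fix $k$ and split $J$ into intervals $J_1,\dots,J_k$, each of $\nu$-mass $1/k$. With probability tending to $1$, each group $I_b=\{i:\ell_i\in J_b\}$ has between $m/(2k)$ and $2m/k$ elements. Let $\sum'$ run over pairs in the same group. Since $p_i\in[0,1/\Smin]$ is monotone and $\sum_j\Gamma_{ij}^2\le\Smax^2$,
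\[
{\sum}'|p_i-p_j|\le\frac{(2m/k)^2}{\Smin},
\qquad
{\sum}'|s_i-s_j|\langle\Gamma_{ij}^2\rangle\le m|J|\cdot\frac{2m}{k}\,\Smax^2.
\]
By \eqref{eq:ward} and Cauchy--Schwarz, $\sum'|\bar d_i-\bar d_j|=O(m^2k^{-3/2})$. If $D_b$ is the average of $\bar d_i$ over $I_b$, it follows that
\[
\frac1m\sum_b\sum_{i\in I_b}|\bar d_i-D_b|=O(k^{-1/2}),
\]
with a constant independent of $k$ and $m$.

The left side of \eqref{eq:lp} is bounded, so it converges in $L^1$, and we may condition it on $s$. This gives $D_b\to\delta_b:=k\int_{J_b}\delta\,d\nu$ in probability. Hence
\[
\frac1m\sum_i|\bar d_i-\delta(\ell_i)|\le O(k^{-1/2})+\sum_b\int_{J_b}|\delta-\delta_b|\,d\nu+o_P(1).
\]
The middle term vanishes as $k\to\infty$, because $\delta$ is uniformly continuous and at most $|J|/t$ of the intervals are longer than $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectrum} and Example~\ref{ex}}

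\begin{proof}[Proof of part 1]
The representation $\bar\Sigma^{-1/2}$ is equivariant, so its cost does not depend on $U$. Lemma~\ref{lem:bayes} then gives $V(\Delta)=\E\Psi(\bar a)$, and also the bound for all interpolating learners.

By Lemma~\ref{lem:post}, the empirical distribution of $\bar a_i/m=\ell_i/\bar d_i$ converges in probability to the law of $x/\delta(x)$ under $\nu$, which is $\mu_H$. Applying Lemma~\ref{lem:limit} along almost surely convergent subsequences gives $\Psi(\bar a)\to P_\gamma(\mu_H)$ in probability. Finally $\Psi(\bar a)\le\Smax/\ell_m$, which is bounded in $L^2$ by (F3). So the expectations converge.
\end{proof}

\begin{proof}[Proof of part 2]
Let $e=\frac1m\sum_i|\hat d_i-\bar d_i|\le\Smax$. Uniformly on $J$, we have $\hat v(\cdot+\mathrm i\eta)\to v(\cdot+\mathrm i\eta)$ in probability as $m\to\infty$, and $v(\cdot+\mathrm i\eta)\to v$ as $\eta\to0$. Clipping only moves $\hat d_i$ closer to $\bar d_i$. So Lemma~\ref{lem:post} gives $\lim_{\eta\to0}\limsup_m\E e^2=0$.

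Let $\hat\Sigma=\bar\Sigma+\sum_i(\hat d_i-\bar d_i)u_iu_i^\top$. Let $\hat B$ and $\bar B$ be the interpolation matrices of $\hat\Sigma^{-1/2}$ and $\bar\Sigma^{-1/2}$. The rows of $X$ lie in the span of the $u_i$, so $\hat B=B_{\Lambda_\eta}$. By (F4), both matrices have squared norm at most $\Smax/(\Smin s_m)$, and $\tr\hat B^\top\hat\Sigma\hat B\le\tr\bar B^\top\hat\Sigma\bar B$. The nuclear norm of $\hat\Sigma-\bar\Sigma$ is $me$. Therefore
\[
\tr\hat B^\top\bar\Sigma\hat B\le\tr\bar B^\top\bar\Sigma\bar B+\frac{2\Smax}{\Smin}\cdot\frac{e}{\ell_m}.
\]
Take expectations and apply Cauchy--Schwarz to the last term. This bounds the average cost of $\Lambda_\eta$, which by equivariance is its cost for every $U$.
\end{proof}

\begin{proof}[Proof of part 3]
Define $\omega=\int w\,d\mu_H(w)$. Jensen's inequality in \eqref{eq:P} gives $1-\gamma\ge1/(1+\tau\omega)$, that is, $P_\gamma\ge\gamma/\omega$. As $\gamma\to0$ we have $\tau\to0$ and $\gamma/\tau=\int\frac{w}{1+\tau w}d\mu_H\to\omega$. It remains to prove \eqref{eq:width}.

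Let $g(z)=-zv(z)$. For $k\ge1$, the function $g^k/z$ is holomorphic in the upper half-plane and continuous on its closure, and $g\to1$ at infinity. Integrating around a large half-disc gives $\int_\R\im(g^k)\,dx/x=-\pi$. Since $\im g=-\pi x\nu'(x)$, this reads
\begin{equation}\label{eq:moments}
\int\frac{\im(g^k)}{\im g}\,d\nu=1,\qquad k\ge1.
\end{equation}
For $k=3$ we get $\int\big(3(\re g)^2-(\im g)^2\big)d\nu=1$. Hence
\[
\omega=\int|g|^2d\nu=\frac13+\frac43\int(\im g)^2d\nu,
\]
which is \eqref{eq:width}. This case is a multiplicative version of the Hilbert transform identity behind free Fisher information \cite{voiculescu}.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex}]
Here $dH=dt/(Lt)$ on $[e^{-L},1]$, and \eqref{eq:mp} becomes
\[
1-g=\frac cL\big[\log(1+v)-\log(1+e^{-L}v)\big].
\]
Both arguments lie in the upper half-plane, so $|\im g|\le\pi c/L$. This gives the bound on $\omega$.

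The integrand in \eqref{eq:moments} is $k(\re g)^{k-1}$ plus multiples of $(\re g)^{k-1-2j}(\im g)^{2j}$ with $j\ge1$. Induction on $k$ shows that $\int(\re g)^{k-1}d\nu\to1/k$ as $L\to\infty$; the extra terms are controlled by the even moments already treated. These are the moments of the uniform law on $[0,1]$. So $\mu_H\to\mu_0$ weakly, and $P_\gamma(\mu_H)\to\varphi\tan\varphi$.
\end{proof}

\section{Proofs for frozen representations and the overall bound}

\subsection{Lower bound in Theorem~\ref{thm:frozen}}

The bound $\Vfr\ge V$ is part 2 of Theorem~\ref{thm:minimax}. For the other bound we need the eigenvalues of a product in general position.

\begin{lemma}\label{lem:product}
Let $A,D$ be $p\times p$ diagonal matrices with nonincreasing nonnegative entries. Let $O$ be orthogonal, and suppose that all its leading square blocks have $\sigma_{\min}^2\ge\varsigma>0$. Then the $i$th largest eigenvalue $\kappa_i$ of $A^{1/2}ODO^\top A^{1/2}$ satisfies
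\[
\varsigma A_{ii}D_{ii}\le\kappa_i\le\varsigma^{-p}A_{ii}D_{ii}.
\]
\end{lemma}

\begin{proof}
The $i$th singular value of $A^{1/2}OD^{1/2}$ is at least the smallest singular value of its leading $i\times i$ block. This gives the lower bound. If $A_{ii}D_{ii}=0$, the rank is below $i$ and $\kappa_i=0$. Otherwise, divide Horn's inequality $\prod_{j\le i}\kappa_j\le\prod_{j\le i}A_{jj}D_{jj}$ by the lower bounds for $j<i$.
\end{proof}

For a Haar matrix, the best $\varsigma$ is almost surely positive, and its law depends only on $p$.

We may assume $n\ge2$. Let $\SF=U\Delta U^\top$ with $U$ Haar and $\Delta_{ii}=e^{-iL}$. Let $\Lambda$ be any frozen representation, possibly depending on $L$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\SF^{1/2}\Lambda\Lambda^\top\SF^{1/2}$, so that $\mu_n>0$. Given $\SF$, the matrix $X$ is independent of $\Lambda$. The average cost is therefore $\E F(\mu)$, where
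\[
F(\mu)=\E_G\big\|DG^\top(GDG^\top)^{-1}\big\|_F^2,\qquad D=\diag(\mu),
\]
and $G$ is an $n\times d$ standard Gaussian matrix.

\smallskip
\emph{Step 1: at most $N+1$ eigenvalues are comparable.} We claim that for each $\delta>0$, with probability tending to $1$ as $L\to\infty$, uniformly over the learner,
\begin{equation}\label{eq:gap}
\mu_{i+N+1}\le\delta\mu_i\qquad\text{for all }i\le d-N-1.
\end{equation}
This is vacuous unless $p=d-N\ge2$. Let $\cV=\ker X_1$. Let $\Sigma_\cV$ be the compression of $\SF$ to $\cV$, with eigenvalues $\rho_1\ge\dots\ge\rho_p$.

Write $X_1=Z\Delta^{1/2}U^\top$ and substitute $b=\Delta^{1/2}U^\top h$. The Rayleigh quotient $h^\top\SF h/\|h\|^2$ on $\cV$ becomes $\|b\|^2/(b^\top\Delta^{-1}b)$ on $\ker Z$. So the $1/\rho_i$ are the eigenvalues of the compression of $\Delta^{-1}$ to a uniformly random $p$-dimensional subspace. Lemma~\ref{lem:product}, in dimension $d$ and with $A$ a coordinate projection, gives $\rho_{i+1}/\rho_i\to0$ in probability.

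Let $\Pi$ be the orthogonal projection onto $\ker(X_1\Lambda)$, and put $K_0=\Lambda\Pi\Lambda^\top$. The range of $K_0$ lies in $\cV$, and $\Lambda\Lambda^\top-K_0$ is positive semidefinite of rank at most $N$. By interlacing, the eigenvalues $\kappa_i$ of $K_0^{1/2}\Sigma_\cV K_0^{1/2}$ satisfy
\[
\mu_{i+N}\le\kappa_i\le\mu_i.
\]
Given $X_1$ and $\Lambda$, the posterior of $\SF$ is invariant under rotations of $\cV$. So, relative to an eigenbasis of $K_0$ on $\cV$, the eigenbasis of $\Sigma_\cV$ is Haar. Lemma~\ref{lem:product} gives $\kappa_{i+1}\le\varsigma^{-p-1}(\rho_{i+1}/\rho_i)\kappa_i$. Together with interlacing, this proves \eqref{eq:gap}.

\smallskip
\emph{Step 2: such spectra are costly.} It now suffices to show that $\liminf F(\mu)\ge\frac{4(n-1)}{N-1}-1$ along every deterministic sequence that satisfies \eqref{eq:gap} with $\delta\to0$. Normalize $\mu_n=1$, and pass to a subsequence on which each $\mu_i$ converges in $[0,\infty]$. Suppose $j$ limits are infinite and $k$ are finite and positive. Then $q=n-j$ satisfies $1\le q\le k$, and \eqref{eq:gap} gives $k\le N+1$.

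Split $G=[G_1,G_2,G_3]$ according to infinite, positive and zero limits. Let $D_2$ hold the $k$ positive limits, and let $E\in\R^{n\times q}$ be an orthonormal basis of the complement of the columns of $G_1$. By the Schur complement formula,
\[
(GDG^\top)^{-1}\to E(E^\top G_2D_2G_2^\top E)^{-1}E^\top\qquad\text{almost surely.}
\]
So the interpolator of $\eps\sim\mathcal N(0,I_n)$ converges to $(h_1,h_2,0)$. Here $h_2$ is a function of $(E^\top G_2,E^\top\eps)$ that solves $E^\top G_2h_2=E^\top\eps$, and $h_1=G_1^\dagger(\eps-G_2h_2)$.

By (F1), $\E\|h_2\|^2\ge q/(k-q-1)$. Given $G_1$, the pair $(G_1^\dagger G_2,G_1^\dagger\eps)$ is independent of $h_2$, and the law of $h_2$ does not depend on $G_1$. So $\E\|h_1\|^2=(1+\E\|h_2\|^2)\,j/(q-1)$. In both formulas a nonpositive denominator means that the expectation is infinite. Fatou's lemma gives
\[
1+\liminf F(\mu)\ge\frac{(n-1)(k-1)}{(q-1)(k-q-1)}\ge\frac{4(n-1)(k-1)}{(k-2)^2}\ge\frac{4(n-1)}{N-1}.
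\]
This proves the lower bound.\qed

\subsection{Upper bounds in Theorem~\ref{thm:frozen}}

\emph{Plug-in whitening.} Take $k=\lfloor N/2\rfloor$ in Lemma~\ref{lem:nested}, so that $M_{kk}\le4n/(N-3)$. Let $S$ be the leading $(n+k)\times(n+k)$ block of $X_1^\top X_1$, and let $\Lambda=(S+tI)^{-1/2}$, padded with zero rows.

This representation maps $\eps$ to $h_k+e$, where $e$ minimizes $\|X_1e\|^2+t\|h_k+e\|^2$ among vectors in $\ker X$ with the same support constraint. On that space, $\|X_1e\|^2\ge\Smin\sigma_{\min}^2(Y_k)\|e\|^2$. Hence
\[
\|e\|_{\SF}^2\le\frac{\Smax}{\Smin}\Big(\frac{t}{t+\Smin\sigma_{\min}^2(Y_k)}\Big)^2\|h_k\|_{\SF}^2.
\]
The law of the right side does not depend on $\SF$. By dominated convergence, the cost tends to $M_{kk}$ as $t\to0$, uniformly over $\Smin I\preceq\SF\preceq\Smax I$.

\smallskip
\emph{The constant 3.} Let $n/N\to0$. The lower bound follows from Corollary~\ref{cor}. For the upper bound, fix $\eta\in(0,1)$ and let $R=\lfloor(1-\eta)N\rfloor$. Run Algorithm~\ref{alg} on $X_1$ with this $R$, and with $D_i=(1-i/N)^3$ in place of $a_i$. Set $D_{R+1}=0$.

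Whiten as in Appendix~\ref{app:upper}. The cost is $\E\|B\|_F^2$, where $B=KG^\top(GKG^\top)^{-1}$ and
\[
K=\sum_{k\le R}(D_k-D_{k+1})W_k^{-1},\qquad W_k=Z_k^\top Z_k.
\]
Here $Z\in\R^{N\times R}$ and $G\in\R^{n\times R}$ are independent standard Gaussian matrices, and each $W_k^{-1}$ is padded with zeros. Note that $\eta^3W_R^{-1}\preceq K\preceq W_R^{-1}$.

Given $Z_l$, the leading $l\times l$ block of $W_{l+1}^{-1}$ is $W_l^{-1}+bb^\top/\chi^2_{N-l}$, with $b\sim\mathcal N(0,W_l^{-1})$ independent of the chi-square variable. Its conditional mean is $\frac{N-l-1}{N-l-2}W_l^{-1}$. Iterating and using (F1), for $k\le l$,
\[
\E\tr(W_k^{-1}W_l^{-1})=\frac{k(N-1)}{(N-k)(N-k-3)(N-l-1)}.
\]
Passing to Riemann sums gives $\E\tr K\to c_1$ and $N\,\E\tr K^2\to c_2$, where
\begin{align*}
c_1&=\int_0^13t(1-t)\,dt+O(\eta^2)=\tfrac12+O(\eta^2),\\
c_2&=18\int_0^1\!\!\int_0^ts(1-t)\,ds\,dt+O(\eta^2)=\tfrac34+O(\eta^2).
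\end{align*}

Each diagonal entry of $W_k^{-1}$ is distributed as $1/\chi^2_{N-k+1}$, so its standard deviation is $O(N^{-1/2})$ times its mean. Hence $\tr K\to c_1$ in probability. The Hanson--Wright inequality \cite{rv} and a net of the unit sphere in $\R^n$ give
\[
\|GKG^\top-(\tr K)I\|=O_P\big(\sqrt n\|K\|_F+n\|K\|\big)=o_P(1).
\]
So for each $\delta\in(0,1)$, the event $GKG^\top\succeq(1-\delta)c_1I$ has probability tending to $1$. On this event $\|B\|_F^2\le\tr(GK^2G^\top)/((1-\delta)c_1)^2$, and the numerator has mean $n\,\E\tr K^2$.

By (F4), $(N/n)\|B\|_F^2\le\eta^{-3}\cond(W_R)\,N\|G^\dagger\|^2$, which is bounded in $L^2$ by (F3). So the complementary event contributes $o(n/N)$ to the cost. Therefore $\limsup\,(N/n)\E\|B\|_F^2\le c_2/c_1^2=3+O(\eta^2)$. Let $\eta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:e2e}}

The lower bound follows from part 2 of Theorem~\ref{thm:minimax}, with $\ST=0$, and Corollary~\ref{cor}.

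For the upper bound, let $\gamma=\alpha/(1+\alpha)$ and fix $\eta\in(0,1-\gamma)$. Run Algorithm~\ref{alg} with $R=\lfloor(1-\eta)m\rfloor$, and let $B$ be its interpolation matrix. The computation in Appendix~\ref{app:upper} holds for this $R$ as well. By Lemma~\ref{lem:limit} and continuity of $P_\gamma$, the cost converges to a limit that tends to $\varphi\tan\varphi$ as $\eta\to0$. By (F4) with $K=C^{-1}AC^{-\top}$, and by (F3), $m\|\SF^{1/2}B\|^2$ is bounded in $L^2$ uniformly in $\SF$.

Let $\lambda=\|X\|_F$ and $\tilde\beta=X^\top(XX^\top+\lambda I)^{-1}y$. The learner $\hat\beta=\tilde\beta+B(y-X\tilde\beta)$ interpolates and uses neither covariance. With $h=\tilde\beta-\beta_\star$,
\[
\hat\beta-\beta_\star=B\eps+h-BXh.
\]
Diagonalizing $X^\top X$ and using $(s+\lambda)^2\ge\max\{\lambda^2,4s\lambda\}$ for each eigenvalue $s$ gives
\[
\E[\|h\|^2\mid\bar X]\le r_T+\sigma^2,\qquad\E[\|Xh\|^2\mid\bar X]\le\lambda(r_T+\sigma^2)/4.
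\]
We have $\E\lambda^2\le nr_F$. By \cite{kl}, $\E\|X^\top X/n-\SF\|\lesssim\sqrt{r_F/n}$ when $\|\SF\|\le1$ and $\tr\SF\le r_F\le n$. Moreover,
\[
\|h\|_{\SF}^2\le\|Xh\|^2/n+\|X^\top X/n-\SF\|\,\|h\|^2,
\qquad
\|BXh\|_{\SF}^2\le\|\SF^{1/2}B\|^2\|Xh\|^2.
\]
So both $\E\|h\|_{\SF}^2$ and $\E\|BXh\|_{\SF}^2$ are $O\big((r_T+\sigma^2)\sqrt{r_F/n}\big)=o(1)$, uniformly over the class. The excess risk is therefore $\sigma^2$ times the cost, plus $o(1)$. Letting $\eta\to0$ completes the proof.\qed

\end{document}
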